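\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Compound vectors of subordinators and lower bounds for their Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A compound vector of subordinators multiplies the jumps of one directing subordinator by random scores. Its Pearson correlation $r$ depends on the scores alone, whereas its copula also changes with the directing L\'evy measure and with time. We ask how small these two choices can make Kendall's tau when the scores are fixed and independent. Tau always stays bounded away from zero, and we find the optimal order of the bound. Over a class of directing measures which contains all generalized gamma measures, the infimum is exactly the Gaussian value $\frac2\pi\arcsin r$ for every score distribution with $r\geq0.92$, and for Gamma scores whose shapes are equal or both at least one. Identically distributed scores give $\tau\geq r/2$ over this class, and the constant is optimal. Exponential scores, which generate the Clayton L\'evy copula, give $\tau\geq1/3$ for every directing measure of infinite mass.
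\end{abstract}

\section{Introduction}

Vectors of subordinators describe quantities which accumulate through shared jumps. \cite{EK} use them for insurance losses, \cite{EL} for dependent survival priors, and \cite{CT} review their role in finance. \cite{GL} introduced a construction in which a single \textit{directing} subordinator supplies the jumps and each component multiplies them by its own random \textit{scores}. \cite{RL} called the resulting processes \textit{compound vectors of subordinators}. They computed their moments and L\'evy copulas, and obtained an asymmetric extension of the Clayton L\'evy copula from independent Gamma scores.

One of the formulas of \cite{RL} shows that the correlation of a compound vector involves neither the directing measure nor time. This suggests that the scores set the strength of the dependence. However, correlation is not a function of the copula, and it does not exist for stable directing measures. The copula of the vector at time $t$, which is what rank methods see in regularly sampled increments, does vary with the directing measure and with $t$. Hence the question of this paper: \textit{once the scores are fixed, how small can Kendall's tau be?}

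Earlier results describe this copula in limits or in special families. \cite{KT} recover the L\'evy copula from it as $t\to0$. \cite{Palmes} shows for compound Poisson processes that it becomes Gaussian as $t\to\infty$. For continuous elliptical laws Kendall's tau equals $\frac2\pi\arcsin r$, see \cite{LMS}, but vectors of subordinators are not elliptical. \cite{CLLP} quantify the dependence of compound random measures by a Wasserstein index, which is not based on ranks. The closest work we know is \cite{LSH}. They bound the probability that two symmetric stable projections differ in sign by conditioning to a Gaussian law, a device which we borrow. Their bound involves moments of the order of the stability index. It can be sharper than ours for a given stable law, but it does not apply to other directing measures. We are not aware of an earlier positive lower bound which is uniform in the directing measure.

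We show that such a bound always exists, and that in many cases the best one is the Gaussian value reached as $t\to\infty$. This resembles the question of \cite{BKS} on whether equal weights make a weighted majority least stable under noise, with the directing jumps as weights and the scores as noise. The Gaussian limit is not always the worst case: we show that it fails to be so for strongly asymmetric members of the family of \cite{RL}.

Section 2 fixes the setting. Section 3 treats arbitrary independent scores and Section 4 identifies further scores for which the Gaussian value is the exact infimum. Section 5 applies the results to Clayton-type models and Section 6 lists what remains open. Proofs are collected in the Appendix.

\section{Preliminaries}

Kendall's tau concerns pairs of components, so we work in dimension two.

\begin{definition}
Let $\rho^\star$ be a measure on $(0,\infty)$ with $\int\min\{1,z\}\rho^\star(\dd z)<\infty$ and let $(W_1,W_2)$ have a density on $(0,\infty)^2$. The compound vector of subordinators $\pmb Y=(Y_1,Y_2)$ with directing L\'evy measure $\rho^\star$ and scores $(W_1,W_2)$ is the driftless bivariate subordinator with L\'evy measure
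\[
\rho(D)=\int_0^\infty\Prob[(zW_1,zW_2)\in D]\,\rho^\star(\dd z).
\]
\end{definition}

\noindent Unless stated otherwise, we assume that \textit{$\rho^\star$ has infinite mass and that the scores are independent with finite second moments}. Infinite mass makes the margins of $\pmb Y(t)$ continuous. We set
\[
r_j=\frac{\E[W_j]}{\sqrt{\E[W_j^2]}},\qquad r=r_1r_2 .
\]

\begin{theorem}[\cite{RL}]\label{thm:RL}
The vector $\pmb Y(t)$ is distributed as the a.s.\ convergent series $\sum_i z_i(W_{1,i},W_{2,i})$, where $\{z_i\}$ is a Poisson process with intensity $t\rho^\star$ and the $(W_{1,i},W_{2,i})$ are i.i.d.\ copies of the scores, independent of $\{z_i\}$. If $\int z^2\rho^\star(\dd z)<\infty$, then $Y_1(t)$ and $Y_2(t)$ have correlation $r$ for every $t>0$.
\end{theorem}

\noindent We use $r$ also when $\pmb Y(t)$ has infinite variance.

\begin{definition}
Let $\pmb Y'$ be an independent copy of $\pmb Y$. Kendall's tau at time $t>0$ is
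\[
\tau(t)=\E\big[\sgn\big(Y_1(t)-Y_1'(t)\big)\,\sgn\big(Y_2(t)-Y_2'(t)\big)\big].
\]
\end{definition}

\noindent If $\int z^2\rho^\star(\dd z)<\infty$, the central limit theorem and Sheppard's formula for Gaussian orthant probabilities give
\begin{equation}\label{eq:clt}
\lim_{t\to\infty}\tau(t)=\frac2\pi\arcsin r .
\end{equation}
We call this limit the \textit{Gaussian value}. No lower bound valid for all directing measures and times can exceed it.

\begin{definition}
A directing L\'evy measure is of \textit{type G} if it has a density $\rho^\star(z)$ such that $x\mapsto\rho^\star(\sqrt x)$ is completely monotone.
\end{definition}

\noindent The name comes from the symmetric infinitely divisible laws studied in \cite{Ros}. Every completely monotone density is of type G.

\begin{ex}\textbf{Generalized gamma directing measures.}
The densities $Kz^{-1-\sigma}e^{-bz}$, with $K>0$, $\sigma\in[0,1)$, $b\geq0$ and $\sigma+b>0$, are of type G. They include the $\sigma$-stable measures ($b=0$) and the gamma measures ($\sigma=0$). The limit \eqref{eq:clt} applies whenever $b>0$.
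\end{ex}

\begin{ex}\label{ex:gamma}\textbf{Gamma scores.}
If $W_j\sim\text{Gamma}(\alpha_j,\beta_j)$, then $r_j^2=\alpha_j/(1+\alpha_j)$. With a $\sigma$-stable directing measure these scores give the $(\alpha_1,\alpha_2)$-Clayton L\'evy copula of \cite{RL}. For $\alpha_1=\alpha_2=1$ it is the Clayton L\'evy copula with parameter $\theta=1/\sigma$.
\end{ex}

\section{Results for arbitrary independent scores}

The first result shows that no choice of directing measure can remove the rank dependence.

\begin{theorem}\label{thm:all}
For every directing L\'evy measure and every $t>0$,
\[
\tau(t)\geq\tfrac1{64}\min\{r_1^2,r_2^2\}.
\]
\end{theorem}

\noindent For directing measures of type G we can find the exact bound when the correlation is high. Let $\vartheta_0$ be the root of $\tan(\vartheta/2)=\vartheta$ in $(0,\pi)$, and put
\[
r_0=\sin(\vartheta_0/2)=0.9190\ldots,\qquad c_0=\frac{\vartheta_0}{\pi r_0^2}=0.8785\ldots
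\]

\begin{theorem}\label{thm:G}
If the directing L\'evy measure is of type G, then for every $t>0$
\[
\tau(t)\geq
\begin{cases}
\frac2\pi\arcsin r, & r\geq r_0,\\[2pt]
c_0\,r^2, & r\leq r_0.
\end{cases}
\]
In particular, for any scores with $r\geq r_0$, the infimum of $\tau(t)$ over times and directing measures of type G is exactly $\frac2\pi\arcsin r$.
\end{theorem}

\noindent Nothing is assumed here about the shape of the score densities. The number $c_0$ is the constant of \cite{GW}. It appears because the proof uses the same convex minorant as their analysis of the maximum cut problem. For identically distributed scores the quadratic bound improves to a linear one.

\begin{theorem}\label{thm:iid}
Let $W_1$ and $W_2$ have the same law, and suppose that the L\'evy measure of $Y_1$ has a non-increasing density. Then $\tau(t)\geq r/2$ for every $t>0$.
\end{theorem}

\noindent The condition on $Y_1$ holds as soon as $\rho^\star$ or $W_1$ has a non-increasing density, so it covers type G. It also covers all compound vectors designed to have generalized gamma margins, as in \cite{GL}. The next result shows how close these bounds are to optimal and why their hypotheses are there.

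\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[a)]
\item Let $\rho^\star(z)=z^{-1}e^{-z}$ and $p_1,p_2\in(0,1]$. The scores and $t$ can be chosen so that $(r_1^2,r_2^2,\tau(t))$ is arbitrarily close to
\[
\Big(p_1,\ p_2,\ \frac{p_1p_2}{p_1+p_2-p_1p_2}\Big).
\]
\item For the same directing measure and dependent scores, the correlation can be arbitrarily close to one while $\tau(t)$ is arbitrarily close to zero.
\item For any independent scores, the infimum of $\tau(t)$ over all directing L\'evy measures is at most $1-e^{-2}$.
\end{enumerate}
\end{theorem}

\noindent The last entry in a) is at most $\min\{p_1,p_2\}$, so Theorem \ref{thm:all} is optimal up to its constant. With $p_2=1$ this entry is $r^2$, so the second bound in Theorem \ref{thm:G} is optimal up to the factor $c_0$. With $p_1=p_2$ it is $r/(2-r)$, so the constant $1/2$ in Theorem \ref{thm:iid} cannot be increased. By c), the first bound in Theorem \ref{thm:G} needs a condition on the directing measure.

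\section{The Gaussian value as an exact lower bound}

Below $r_0$, whether the Gaussian value is the infimum depends on more than $r$. We give a sufficient condition and then turn to Gamma scores.

\subsection{A condition on each score}

\begin{theorem}\label{thm:crit}
Suppose that each of the two scores $W$ satisfies
\begin{equation}\label{eq:crit}
\Var(n_y)\leq2\,\E[n_y]\;\E\Big[\frac{W(w^*-W)}{n_y}\Big]\quad\text{for all }y>0,
\end{equation}
where $n_y=\sqrt{W^2+y^2}$ and $w^*=\E[W^2]/\E[W]$. Then $\tau(t)\geq\frac2\pi\arcsin r$ for every directing L\'evy measure of type G and every $t>0$. Condition \eqref{eq:crit} holds whenever $W\geq\E[W]/2$ a.s.
\end{theorem}

\noindent The two scores may belong to different families. The last statement covers, for instance, every Pareto law on $[1,\infty)$ with finite variance.

\subsection{Gamma scores}

\begin{theorem}\label{thm:gamma}
Let $W_j\sim\text{Gamma}(\alpha_j,\beta_j)$. The inequality
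\begin{equation}\label{eq:gamma}
\tau(t)\geq\frac2\pi\arcsin\sqrt{\frac{\alpha_1\alpha_2}{(1+\alpha_1)(1+\alpha_2)}}
\end{equation}
holds for every $t>0$ in each of the following cases:
\begin{enumerate}[a)]
\item $\alpha_1=\alpha_2\leq1$ and the directing L\'evy measure is arbitrary;
\item $\alpha_1,\alpha_2\geq1$ and the directing L\'evy measure is of type G.
\end{enumerate}
On the other hand, for a fixed $\sigma$-stable directing measure and fixed $\alpha_2$, we have $\tau(t)=O(\alpha_1^{3/4})$ as $\alpha_1\to0$, so \eqref{eq:gamma} fails for small $\alpha_1$.
\end{theorem}

\noindent By \eqref{eq:clt}, the right side of \eqref{eq:gamma} is the exact infimum in cases a) and b). Together they cover all equal shapes for directing measures of type G. Case a) cannot be extended to all equal shapes, by Theorem \ref{thm:sharp} c).

\section{Application to Clayton-type models}

With exponential scores $r=1/2$, and Theorem \ref{thm:gamma} a) gives $\tau(t)\geq1/3$. Increments with a smaller Kendall's tau are therefore incompatible with these scores, whichever directing measure of infinite mass and sampling interval are used. More generally, for a common shape $\alpha$ and a directing measure of type G,
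\[
\frac{\alpha}{1+\alpha}\leq\sin\Big(\frac{\pi\tau(t)}2\Big).
\]
For example, $\tau(t)=0.2$ forces $\alpha<0.45$. This restriction can be examined before a directing measure is chosen. The shapes $(1,10)$ in the simulation study of \cite{RL} give $\tau(t)\geq0.47$ for every directing measure of type G.

For exponential scores and a $\sigma$-stable directing measure, tau can be found exactly. Taking unit rates, for $\lambda>0$, $\lambda\neq1$, we have
\[
\E|W_1\pm\lambda W_2|^\sigma=\Gamma(1+\sigma)\,\frac{1\mp\lambda^{1+\sigma}}{1\mp\lambda}.
\]
Let $J(\lambda)=\log|(1+\lambda)/(1-\lambda)|$, so that $\int_0^\infty J(\lambda)\,\dd\lambda/\lambda=\pi^2/2$. Lemma \ref{lem:fourier} in the Appendix and Frullani's integral give
\[
\tau(t)=\frac{2}{\pi^2\sigma}\int_0^\infty\big(J(\lambda)-J(\lambda^{1+\sigma})\big)\frac{\dd\lambda}{\lambda}=\frac1{1+\sigma}.
\]
Thus the stable compound vectors with Clayton L\'evy copula cover $\tau\in(1/2,1)$, and other directing measures lower the infimum exactly to $1/3$.

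\section{Discussion}

Independent scores do not determine the rank dependence of a compound vector, but they bound it from below. Three points are left open. First, for $r<r_0$ the best type G bound in terms of $r$ alone is only located between $c_0r^2$ and $r^2$. Since $r^2<\frac2\pi\arcsin r$ for $0<r<1/\sqrt2$, the threshold $r_0$ cannot be lowered beyond $1/\sqrt2$, and we do not know its best value. Second, we do not know whether Theorem \ref{thm:iid} needs its monotonicity assumption. Third, it would be useful to know whether \eqref{eq:crit} holds for all log-concave score densities, which would extend Theorem \ref{thm:gamma} b).

\appendix
\section{Proofs}

\subsection*{Three representations of Kendall's tau}

Fix $t$, put $\nu=2t\rho^\star$ and write $(A,B)=(W_1,W_2)$. By Theorem \ref{thm:RL}, $\pmb Y(t)-\pmb Y'(t)$ has the law of the absolutely convergent series
\[
(X_1,X_2)=\sum_i\varepsilon_iz_i(A_i,B_i),
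\]
where $\{z_i\}$ is a Poisson process with intensity $\nu$, independently marked by fair signs $\varepsilon_i$ and by copies $(A_i,B_i)$ of the scores. Thus $\tau=\tau(t)=\E[\sgn X_1\sgn X_2]$. Each $X_j$ has a density, as is seen by conditioning on everything except one score. The characteristic function of $(X_1,X_2)$ is $e^{-\Psi}$, where
\[
\Psi(u,v)=\int\E[1-\cos(uzA+vzB)]\,\nu(\dd z).
\]
Multiplying a score by a positive constant changes neither $\tau$ nor $r_j$. Inside expectations, $(A,B)$ is independent of the series. By Chebyshev's inequality we mean that two monotone functions of one random variable have non-negative covariance if they vary in the same direction, and non-positive covariance otherwise. We also use the Mecke formula, Theorem 4.1 in \cite{LP}: for a Poisson process $\Pi$ with intensity $m$ and $f\geq0$, $\E\sum_{x\in\Pi}f(x,\Pi-\delta_x)=\int\E f(x,\Pi)\,m(\dd x)$.

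\begin{lemma}\label{lem:pivot}
For $s\in[0,1]$ let $(X_1^s,X_2^s)=\sum_i\varepsilon_i\eta_iz_i(A_i,B_i)$, where the $\eta_i$ are further independent signs with mean $s$. If $G$ is bounded and non-decreasing and $j\in\{1,2\}$, then
\[
\E[\sgn(X_1)G(X_j)]=\int_0^1\!\!\int\E\Big[\ind_{\{|X_1|<zW_1\}}\frac{G(X_j^s+zW_j)-G(X_j^s-zW_j)}2\Big]\nu(\dd z)\,\dd s.
\]
\end{lemma}

\begin{proof}
We use the standard noise interpolation on the discrete cube, see \cite{OD}. Condition on the $z_i$ and the scores, and regard $f=\sgn X_1$ and $h=G(X_j)$ as functions of $\varepsilon$. Their Walsh expansions, indexed by finite sets $S$, give
\[
K(s)=\E[f(\varepsilon)h(\varepsilon\eta)]=\sum_S\hat f(S)\hat h(S)s^{|S|}.
\]
This function is continuous on $[0,1]$, and $K(0)=0$ because $f$ is odd. Let $D_if$ be half the difference between the values of $f$ at $\varepsilon_i=1$ and at $\varepsilon_i=-1$. For $s<1$, termwise differentiation gives $K'(s)=\sum_i\E[D_if(\varepsilon)D_ih(\varepsilon\eta)]$, a sum of non-negative terms. Outside a null event, $D_if$ is the indicator of $|X_1-\varepsilon_iz_iA_i|<z_iA_i$. Integrate over $s$, remove the conditioning and apply the Mecke formula.
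\end{proof}

\begin{lemma}\label{lem:mix}
If $\rho^\star$ is of type G, there is a Poisson process $\{q_i\}$ on $(0,\infty)$, independent of the scores, with infinitely many points and finite sum, such that
\[
\tau=\frac2\pi\E[\arcsin\hat r],\qquad
\hat r=\frac{\sum_iq_iA_iB_i}{N_AN_B},\qquad N_A^2=\sum_iq_iA_i^2,\quad N_B^2=\sum_iq_iB_i^2.
\]
\end{lemma}

\begin{proof}
By Bernstein's theorem, $\nu$ has density $\int\sqrt{2/(\pi q)}\,e^{-z^2/(2q)}\mu(\dd q)$ for a measure $\mu$ on $(0,\infty)$, which has infinite mass because $\nu$ does. Hence $\{\varepsilon_iz_i\}$ has the law of $\{\sqrt{q_i}\,\zeta_i\}$, where $\{q_i\}$ has intensity $\mu$ and the $\zeta_i$ are independent standard normal. Since $\sum q_i\zeta_i^2<\infty$ a.s., also $\sum q_i<\infty$ a.s. Given the $q_i$ and the scores, $(X_1,X_2)$ is centred Gaussian with correlation $\hat r$, and Sheppard's formula applies.
\end{proof}

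\noindent As $\hat r$ is unchanged by a common rescaling of the $q_i$, we may assume $\sum q_i=1$ after conditioning on them.

\begin{lemma}\label{lem:fourier}
If $\E[\sin uA]\geq0$ and $\E[\sin uB]\geq0$ for all $u>0$, then
\[
\tau=\frac2{\pi^2}\int_0^\infty\!\!\int_0^\infty\big(e^{-\Psi(u,-\lambda u)}-e^{-\Psi(u,\lambda u)}\big)\frac{\dd u}u\,\frac{\dd\lambda}\lambda ,
\]
and the integrand is non-negative.
\end{lemma}

\begin{proof}
As $\delta\to0$, $\frac2\pi\int_\delta^{1/\delta}\sin(ux)\,\dd u/u$ converges boundedly to $\sgn x$. Moreover
\[
2\,\E[\sin uX_1\sin vX_2]=e^{-\Psi(u,-v)}-e^{-\Psi(u,v)} .
\]
This is non-negative for $u,v>0$, since $\Psi(u,v)-\Psi(u,-v)=2\int\E[\sin uzA]\,\E[\sin vzB]\,\nu(\dd z)$. Integrate against $\dd u\,\dd v/(uv)$ over $[\delta,1/\delta]^2$, let $\delta\to0$ and substitute $v=\lambda u$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:all}}

Let $\psi_1(u)=\Psi(u,0)$ and $\psi_2(v)=\Psi(0,v)$. The expectation $\E[\cos uX_1\cos vX_2^s]$ is the average of the characteristic function of $(X_1,X_2^s)$ at $(u,v)$ and at $(u,-v)$. Convexity of the exponential and the inequality $1-cc'\leq(1-c)+(1-c')$, valid for $c,c'\leq1$, give
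\[
\E[\cos uX_1\cos vX_2^s]\geq\exp\Big(-\int\E[1-\cos(uzA)\cos(vzB)]\,\nu(\dd z)\Big)\geq e^{-\psi_1(u)-\psi_2(v)}.
\]
The function
\[
\Lambda(x)=(1-|x|)_+=\frac2\pi\int_0^\infty\cos(ux)\frac{1-\cos u}{u^2}\,\dd u
\]
is a mixture of cosines and lies below the indicator of $(-1,1)$. With $\ell_j(x)=\E[\Lambda(X_j/x)]$ it follows that $\Prob[|X_1|<x,\,|X_2^s|<y]\geq\ell_1(x)\ell_2(y)$. Lemma \ref{lem:pivot} with $j=2$ and $G=\sgn$ then gives
\begin{equation}\label{eq:ell}
\tau\geq\int\E[\ell_1(zA)]\,\E[\ell_2(zB)]\,\nu(\dd z).
\end{equation}

Let $k(x)=x/(1+x)$. Since $\nu$ is a L\'evy measure of infinite mass, $c\mapsto\int\E[k(czW_j)^2]\nu(\dd z)$ is finite and increases continuously from $0$ to $\infty$. We may therefore rescale the scores so that
\begin{equation}\label{eq:norm}
\int\E[k(zW_j)^2]\,\nu(\dd z)=\frac1{12},\qquad j=1,2.
\end{equation}
For $u,x>0$ we have $|\sin(ux/2)|\leq(1+u/2)k(x)$, so $\psi_j(u)\leq\frac16(1+u/2)^2$. Fix $x$ and write $k=k(x)$. We use $2(1-\cos y)/y^2\geq1-y^2/12$, $e^{-y}\geq1-y$, and $pq\geq p+q-1$ for $p,q\in[0,1]$, to obtain
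\begin{align*}
\ell_j(x)&=\frac k\pi\int_0^\infty\frac{2(1-\cos kw)}{(kw)^2}\,e^{-\psi_j((1-k)w)}\,\dd w\\
&\geq\frac k\pi\int_0^3\Big(1-\frac{k^2w^2}{12}-\frac16\Big(1+\frac{(1-k)w}2\Big)^2\Big)\dd w\ \geq\ \frac{11}{8\pi}\,k(x).
\end{align*}
The last step holds because the integral is concave in $k$, with values $11/8$ at $k=0$ and $7/4$ at $k=1$.

Let $\E^*$ denote expectation under the size-biased law of a score, and let $w_j^*=\E^*[W_j]=\E[W_j^2]/\E[W_j]$. By symmetry we may assume $w_1^*\leq w_2^*$. Jensen's inequality gives
\[
\E[k(zB)]=z\E[B]\;\E^*\Big[\frac1{1+zB}\Big]\geq r_2^2\,k(zw_2^*).
\]
Chebyshev's and Jensen's inequalities give
\[
\E[k(zA)^2]=z\E[A]\;\E^*\Big[\frac{k(zA)}{1+zA}\Big]\leq\E[k(zA)]\,\E^*[k(zA)]\leq\E[k(zA)]\,k(zw_1^*).
\]
Hence $\E[k(zA)]\,\E[k(zB)]\geq r_2^2\,\E[k(zA)^2]$. By \eqref{eq:ell} and \eqref{eq:norm},
\[
\tau\geq\Big(\frac{11}{8\pi}\Big)^2\frac{r_2^2}{12}\geq\frac{r_2^2}{64}.\qquad\qed
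\]

\subsection*{Proof of Theorem \ref{thm:G}}

Condition on the $q_i$ in Lemma \ref{lem:mix}, with $\sum q_i=1$. We apply the Cauchy--Schwarz inequality in the form $\E[U^2/V]\geq(\E U)^2/\E V$, first over the $A_i$ with the $B_i$ fixed and then over the $B_i$. This gives
\[
\E[\hat r^2]\geq r_1^2\;\E\Big[\frac{(\sum_iq_iB_i)^2}{N_B^2}\Big]\geq r_1^2r_2^2=r^2 .
\]
Let $\phi(x)=\frac2\pi\arcsin\sqrt x$. Since $\phi'(x)=1/(\pi\sqrt{x(1-x)})$, it is convex on $[1/2,1]$. For $x=\sin^2(\vartheta/2)$ we have $x\phi'(x)-\phi(x)=(\tan(\vartheta/2)-\vartheta)/\pi$. Hence $\phi(x)/x$ attains its minimum $c_0$ at $r_0^2>1/2$, and $\phi'(r_0^2)=c_0$. The function $L$ which equals $c_0x$ on $[0,r_0^2]$ and $\phi(x)$ on $[r_0^2,1]$ is therefore convex, increasing and at most $\phi$. Thus
\[
\tau=\E[\phi(\hat r^2)]\geq L(\E[\hat r^2])\geq L(r^2).
\]
The statement on the infimum follows from \eqref{eq:clt} with a gamma directing measure. \qed

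\subsection*{Proof of Theorem \ref{thm:iid}}

We bound $\tau$ by the linear term of an orthogonal expansion. The bound $1/2$ in \eqref{eq:half} is a Poisson counterpart of the bound of \cite{GoL} for weighted majorities, although it is proved differently.

The variable $X_1$ is symmetric and unimodal, by a result of \cite{Med}. Indeed, truncating its L\'evy density at height $n$ exhibits it as a limit of compound Poisson variables with symmetric unimodal jumps, and symmetric unimodality is preserved by convolutions, mixtures and weak limits. For $x\geq0$ put $g(x)=\Prob[|X_1|<x]$, and extend $g$ as an odd function, so that $g(x)=\E[\sgn(X_1+x)]$. Then $g$ is concave on $[0,\infty)$, and
\[
\tfrac12\big(g(y+x)-g(y-x)\big)=\Prob[|X_1-y|<x]\leq g(x),\qquad x\geq0,\ y\in\mathbb R.
\]
As $g(|X_1|)$ is uniform on $(0,1)$, Lemma \ref{lem:pivot} with $j=1$ and $G=g$ gives
\begin{equation}\label{eq:half}
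\frac12=\E[\sgn(X_1)g(X_1)]\leq\int\E[g(zA)^2]\,\nu(\dd z).
\end{equation}

Fix $z$ and put $U=g(zA)$. As functions of $A$, $U$ is non-decreasing and $U/A$ is non-increasing. Two applications of Chebyshev's inequality under the size-biased law give
\[
\E^*[U^2/A]\leq\E^*[U/A]\,\E^*[U]\leq(\E^*[U/A])^2\,\E^*[A].
\]
Since $r=(\E A)^2/\E[A^2]$, this says that
\begin{equation}\label{eq:lorenz}
(\E[g(zA)])^2\geq r\,\E[g(zA)^2].
\end{equation}

Given $\{(z_i,\varepsilon_i)\}$, the variables $X_1$ and $X_2$ are i.i.d. Hence $\tau=\E[F^2]$, where $F$ is the conditional mean of $\sgn X_1$. For $\delta>0$ let $\chi(z)=\E[g(zA)]\ind_{\{z>\delta\}}$ and $H=\sum_i\varepsilon_i\chi(z_i)$. Then $\E[H^2]=\int\chi^2\dd\nu<\infty$, and the Mecke formula gives
\[
\E[FH]=\E[\sgn(X_1)H]=\int\chi(z)\,\E[g(zA)]\,\nu(\dd z)=\int\chi^2\dd\nu.
\]
By the Cauchy--Schwarz inequality, $\tau\geq\int\chi^2\dd\nu$. Let $\delta\to0$ and apply \eqref{eq:lorenz} and \eqref{eq:half}. \qed

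\subsection*{Proof of Theorem \ref{thm:sharp}}

\textit{Proof of a).} Allow first the scores to be independent Bernoulli$(p_j)$ variables, so that $r_j^2=p_j$. Sorting the jumps by their scores gives $X_1=Z_0+Z_1$ and $X_2=Z_0+Z_2$. Here the $Z_k$ are independent, and $Z_k$ is the difference of two independent Gamma$(t\pi_k,1)$ variables, with
\[
(\pi_0,\pi_1,\pi_2)=\big(p_1p_2,\ p_1(1-p_2),\ p_2(1-p_1)\big).
\]
If $\pi_k=0$ then $Z_k=0$. Conditioning on $Z_0$ and using symmetry,
\[
\tau=\Prob\big[|Z_0|>\max\{|Z_1|,|Z_2|\}\big].
\]
If $V\sim\text{Gamma}(t\pi_k,1)$ and $\pi_k>0$, then $-t\log V$ converges in law as $t\to0$ to an exponential variable with rate $\pi_k$. The ratio of the smaller to the larger of two independent copies of $V$ therefore tends to zero in probability, and $-t\log|Z_k|$ converges to an exponential variable with rate $2\pi_k$. Thus $\tau\to\pi_0/(\pi_0+\pi_1+\pi_2)$, which is the stated value.

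Now fix a small $t$ and add to each score an independent uniform variable on $(0,\delta)$. The new scores are positive and have a density. As $\delta\to0$ their moments converge, and $(X_1,X_2)$ converges a.s.\ to a limit with non-zero components, so $\tau$ converges too.

\medskip\noindent\textit{Proof of b).} Let the scores equal $(M,M)$ with probability $p$, and $(1,0)$ and $(0,1)$ with probability $(1-p)/2$ each. The correlation is $pM^2/(pM^2+(1-p)/2)$. The calculation in a), with $Z_0$ multiplied by $M$, gives $\tau\to p$ as $t\to0$. Choose $p$ small, then $M$ large, then $t$ small, and smooth the scores as before.

\medskip\noindent\textit{Proof of c).} Let $\nu$ be an atom of mass $2$ at $z=1$ plus the measure $z^{-1}e^{-z/\delta}\dd z$. With probability $e^{-2}$ the atom produces exactly two points and their signs are opposite. Conditionally on this event, $(X_1,X_2)$ converges in law as $\delta\to0$ to $(A_1-A_2,B_1-B_2)$, whose signs are independent and fair. Hence $\limsup_{\delta\to0}\tau\leq1-e^{-2}$. \qed

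\subsection*{Proof of Theorem \ref{thm:crit}}

Let $W'$ be an independent copy of $W$, and write $n=n_y$, $n'=\sqrt{W'^2+y^2}$ and $\kappa(y)=\E[W(w^*-W)/n]$. Then $\kappa(y)=\E[WW'(W'-W)/n]/\E[W]$. Symmetrizing in $W$ and $W'$ gives
\begin{equation}\label{eq:kappa}
2\E[W]\,\kappa(y)=\E\Big[\frac{WW'(W+W')(W-W')^2}{nn'(n+n')}\Big]
=\E\Big[(n-n')^2\,\frac{1/n+1/n'}{1/W+1/W'}\Big].
\end{equation}
The first form shows that $\kappa$ is non-negative and non-increasing.

Suppose that $W\geq a=\E[W]/2$. The last fraction in \eqref{eq:kappa} is at least $\min\{W/n,W'/n'\}$, which is at least $a/\sqrt{a^2+y^2}\geq a/\E[n]$. Since $\E[(n-n')^2]=2\Var(n)$, condition \eqref{eq:crit} follows.

We turn to the main assertion. As $\arcsin$ is increasing and convex on $[0,1]$, by Lemma \ref{lem:mix} it suffices to prove $\E[\hat r]\geq r$ for fixed $q_i$ with $\sum q_i=1$. By independence,
\[
\E[\hat r]=\sum_iq_ia_ib_i,\qquad a_i=\E[A_i/N_A],\quad b_i=\E[B_i/N_B].
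\]
Write $N=N_A$, and let $\tilde N$ be obtained from $N$ by exchanging $A_i$ and $A_j$. Then
\[
a_j-a_i=\tfrac12\E\big[(A_j-A_i)(1/N-1/\tilde N)\big],\qquad \tilde N^2-N^2=(q_i-q_j)(A_j^2-A_i^2).
\]
So $q_i\geq q_j$ implies $a_i\leq a_j$, and likewise $b_i\leq b_j$. Chebyshev's inequality gives
\[
\E[\hat r]\geq\Big(\sum_iq_ia_i\Big)\Big(\sum_iq_ib_i\Big).
\]
Both sums are at most one, by the Cauchy--Schwarz inequality. It remains to prove $\sum q_ia_i\geq r_1$, the argument for $B$ being the same.

With $w^*=\E[A^2]/\E[A]$, put
\[
Q=w^*\sum_iq_ia_i-\E[N]=\sum_iq_i\,\E\Big[\frac{A_i(w^*-A_i)}N\Big].
\]
Let $\E_i$ and $\Var_i$ act on $A_i$ alone. We have $N=\sqrt{q_i}\sqrt{A_i^2+y_i^2}$, where $y_i>0$ does not depend on $A_i$. Thus \eqref{eq:crit} gives
\[
\Var_i(N)\leq2q_i\,\E_i[N]\;\E_i\Big[\frac{A_i(w^*-A_i)}N\Big].
\]
The first expectation on the right increases with $y_i$. The second equals $\kappa(y_i)/\sqrt{q_i}$ and is non-increasing. The Efron--Stein inequality $\Var(N)\leq\sum_i\E[\Var_i(N)]$, followed by Chebyshev's inequality in each $y_i$, gives $\Var(N)\leq2Q\,\E[N]$. Therefore
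\[
\E[A^2]=\E[N^2]\leq(\E[N]+Q)^2=\Big(w^*\sum_iq_ia_i\Big)^2,
\]
which says that $\sum q_ia_i\geq r_1$. \qed

\subsection*{Proof of Theorem \ref{thm:gamma}}

We may take $\beta_1=\beta_2=1$.

\medskip\noindent\textit{Proof of a).} Let $\alpha\leq1$ be the common shape, so that $r=\alpha/(1+\alpha)$. Put $C(u)=\E[\cos uA]$ and $S(u)=\E[\sin uA]$. For $u=\tan a$ with $|a|<\pi/2$,
\[
C(u)+iS(u)=(1-iu)^{-\alpha}=(\cos a)^\alpha e^{i\alpha a}.
\]
In particular $S(u)>0$ for $u>0$, so Lemma \ref{lem:fourier} applies. We will compare $A+\lambda B$ with $A-\lambda B$ after matching their second moments. For $\gamma\in[-1,1]$ define
\[
\Phi_\gamma(u,v)=C(u)C(v)-\gamma S(u)S(v),\qquad m_\gamma(u,v)=u^2+v^2+2\gamma ruv,
\]
so that $\Phi_{\pm1}(u,v)=\E[\cos(uA\pm vB)]$. Let $\mathcal D=u\partial_u+v\partial_v$. We claim that
\begin{equation}\label{eq:key}
m_\gamma(u,v)\,\frac{S(u)S(v)}{uv}+r\,\mathcal D\Phi_\gamma(u,v)\geq0,\qquad u,v\neq0.
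\end{equation}
The left side is affine in $\gamma$, and changing the sign of $\gamma$ amounts to changing the sign of $v$. So it is enough to treat $\gamma=1$.

Write $u=\tan a$, $v=\tan b$, $\omega=a+b\in(-\pi,\pi)$, $P=\sin^2a+\sin^2b$ and $c=\cos a\cos b$. Applying $u\partial_u$ to $(1-iu)^{-\alpha}$ multiplies it by $i\alpha e^{ia}\sin a$. Hence
\[
-\mathcal D\Phi_1=\alpha c^\alpha\big(P\cos\alpha\omega+\cos(a-b)\sin\omega\,\sin\alpha\omega\big)\leq\alpha c^\alpha(P+\alpha\omega\sin\omega).
\]
Since $\alpha\leq1$, we have $\sin\alpha a/\sin a\geq\alpha$. Also $(1+\alpha)m_1=u^2+v^2+\alpha(u+v)^2$. Thus
\[
m_1\frac{S(u)S(v)}{uv}\geq r\alpha c^\alpha\big(c\,(u^2+v^2)+\alpha c\,(u+v)^2\big).
\]
The claim now follows from two inequalities. The first is
\[
c\,(u^2+v^2)-P=(\cos b-\cos a)\Big(\frac{\sin^2a}{\cos a}-\frac{\sin^2b}{\cos b}\Big)\geq0,
\]
where both factors have the sign of $|a|-|b|$. The second uses $c\leq\cos^2(\omega/2)$:
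\[
c\,(u+v)^2=\frac{\sin^2\omega}{c}\geq2\tan(\omega/2)\sin\omega\geq\omega\sin\omega .
\]

Fix $u,\lambda>0$ and let $u_\gamma=u\sqrt{m_1(1,\lambda)/m_\gamma(1,\lambda)}$ and $v_\gamma=\lambda u_\gamma$. By \eqref{eq:key},
\[
\frac{\dd}{\dd\gamma}\Phi_\gamma(u_\gamma,v_\gamma)=-S(u_\gamma)S(v_\gamma)-\frac{ru_\gamma v_\gamma}{m_\gamma(u_\gamma,v_\gamma)}\,\mathcal D\Phi_\gamma(u_\gamma,v_\gamma)\leq0.
\]
With $\xi=\sqrt{m_1(1,\lambda)/m_{-1}(1,\lambda)}$ we obtain $\Phi_{-1}(\xi u,\xi\lambda u)\geq\Phi_1(u,\lambda u)$. As $\xi$ does not depend on $u$, we can replace $u$ by $zu$ and integrate against $\nu$. This gives
\[
\Psi(\xi u,-\xi\lambda u)\leq\Psi(u,\lambda u).
\]
Let $f(u)=e^{-\Psi(u,\lambda u)}$. Then $f(0+)=1$. Also $f(\infty)=0$, by the Riemann--Lebesgue lemma, Fatou's lemma and the infinite mass of $\nu$. The inner integral in Lemma \ref{lem:fourier} is therefore at least
\[
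\lim_{\delta\to0}\int_\delta^{1/\delta}\big(f(u/\xi)-f(u)\big)\frac{\dd u}u=\log\xi .
\]
We conclude that
\[
\tau\geq\frac1{\pi^2}\int_0^\infty\log\frac{1+\lambda^2+2r\lambda}{1+\lambda^2-2r\lambda}\,\frac{\dd\lambda}\lambda=\frac2\pi\arcsin r .
\]
For the last equality, both sides vanish at $r=0$ and both have derivative
\[
\frac2{\pi^2}\int_{-\infty}^\infty\frac{\dd\lambda}{1+\lambda^2+2r\lambda}=\frac2{\pi\sqrt{1-r^2}}.
\]

\medskip\noindent\textit{Proof of b).} By Theorem \ref{thm:crit} it suffices to verify \eqref{eq:crit} for $W\sim\text{Gamma}(\alpha,1)$ with $\alpha\geq1$. Write $n=n_y$. Here $w^*=\alpha+1$, and integration by parts gives
\[
\E[W(w^*-W)/n]=\E[W^3/n^3].
\]
The Gamma law satisfies the Poincar\'e inequality $\Var(f(W))\leq\E[Wf'(W)^2]$, because the Laguerre operator has spectral gap one, see \cite{BGL}. Thus $\Var(n)\leq\E[W^3/n^2]$. Let $\tilde\E$ denote expectation under the density $p(w)\propto w^{\alpha+2}(w^2+y^2)^{-3/2}e^{-w}$, which is the Gamma density tilted by $W^3/n^3$. It is enough to show that $\tilde\E[n]\leq2\E[n]$.

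Put $T=y^2/n^2$, so that $Wp'(W)/p(W)=\alpha-1+3T-W$. Integrating the derivative of $w^{k+1}p(w)$ over $(0,\infty)$ gives
\[
\tilde\E[W^{k+1}]=\tilde\E[W^k(k+\alpha+3T)],\qquad k=-1,0,1 .
\]
The case $k=-1$ and $\alpha\geq1$ give $\tilde\E[T/W]\leq1/3$. Since $WT\leq y/2$, the Cauchy--Schwarz inequality gives $\tilde\E[T]\leq\sqrt{y/6}\leq y/4+1/6$. Together with $T\leq1$, this yields
\[
3(\alpha+1)\tilde\E[T]\leq3(\alpha-1)+\frac{3y}2+1 .
\]
The cases $k=0$ and $k=1$ now give
\[
\tilde\E[W^2]=\alpha(\alpha+1)+3(\alpha+1)\tilde\E[T]+3\tilde\E[WT]\leq\alpha^2+4\alpha-2+3y .
\]
Consequently
\[
4(\alpha^2+y^2)-\tilde\E[n^2]\geq(3\alpha-1)(\alpha-1)+3y^2-3y+1>0.
\]
So $\tilde\E[n]\leq2\sqrt{\alpha^2+y^2}\leq2\E[n]$, where the last step is Jensen's inequality.

\medskip\noindent\textit{Proof of the last statement.} Below, $C$ denotes constants which do not depend on $\alpha_1$. For a $\sigma$-stable directing measure, the intensity in Lemma \ref{lem:mix} is $\mu(\dd q)=Cq^{-1-\sigma/2}\dd q$, and we do not normalize the $q_i$. Then $N_A^2$ has Laplace transform $\exp(-C\,\E[A^\sigma]u^{\sigma/2})$. Hence $\E[N_A^{-\sigma}]=C/\E[A^\sigma]$, and likewise for $B$. Since $\frac2\pi\arcsin x\leq x$ on $[0,1]$, the Mecke formula gives
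\[
\tau\leq\E[\hat r]=\int\E\Big[\Big(\frac{qA^2}{qA^2+N_A^2}\Big)^{1/2}\Big(\frac{qB^2}{qB^2+N_B^2}\Big)^{1/2}\Big]\mu(\dd q).
\]
The first factor is at most $(qA^2/N_A^2)^{\sigma/8}$. Integrating over $q$ and then using H\"older's inequality with exponents $4$ and $4/3$, we get
\[
\tau\leq C\,\E[A^{\sigma/4}]\,\E[B^{3\sigma/4}]\,\E\big[N_A^{-\sigma/4}N_B^{-3\sigma/4}\big]\leq C\,\frac{\E[A^{\sigma/4}]}{(\E[A^\sigma])^{1/4}}.
\]
For $s>0$ we have $\E[A^s]\sim\alpha_1\Gamma(s)$ as $\alpha_1\to0$. Hence $\tau=O(\alpha_1^{3/4})$, while the right side of \eqref{eq:gamma} is of order $\alpha_1^{1/2}$. \qed

\end{document}
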